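# How Much of a Normalized Space Can Satisfy the Thresholds of BCE? A 1/e Law Separating Classification from Feature Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Classification asks that the positive decision score of a sample exceed its negative ones. The binary cross-entropy (BCE) loss asks more: every score must lie on the correct side of a threshold shared by the whole dataset. In this paper, we measure the gap between the two requirements by the volume of the normalized space on which they can hold. For uniformly distributed features and $K$ balanced classes, the first can hold almost everywhere. We prove that the largest fraction on which the second can hold tends to $1/e$ as $K$ and the feature dimension tend to infinity, at any relative rate. The maximum is over all labelings, classifier vectors, biases, and scale factors, and both random classifiers and the simplex equiangular tight frame attain the limit. Without biases, the fraction is $O(1/\log K)$, and this order is sharp. The proof rests on a leave-one-out inequality for Gaussian orthant probabilities.

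## 1 Introduction

Classification and feature learning are usually carried out by the same training procedure, but they place different demands on a model. Li et al. (2026) formalized the difference in normalized spaces. A sample of class $k$ with unit feature $h$ is correctly classified when $w_k^\top h$ is the largest of its $K$ scores. It satisfies their compactness and separability conditions when $w_k^\top h>t_k$ and $w_j^\top h<t_j$ for all $j\ne k$, with thresholds that do not depend on the sample. The first requirement leads to the cross-entropy (CE) loss, and the second leads to the BCE loss.

At the global minima the difference disappears, since both losses produce neural collapse (NC). To see it, one should look at features that have not collapsed at all. We therefore ask:

> If the features are spread uniformly over the normalized space, what fraction of the samples can satisfy the threshold conditions?

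For classification the answer is 100%, because the decision regions tile the sphere. On a circle the answer is also 100% for the threshold conditions, and the same is true for two classes in any dimension. With many classes in high dimension, a universal limit appears. The main contributions are as follows.

- We prove that the largest possible fraction tends to $1/e\approx 36.8\%$. No assumption is made on the classifier vectors or thresholds, and no relation is assumed between the number of classes and the dimension.
- For Gaussian features and nonnegatively correlated classifier vectors, we prove an inequality that is sharp for every $K$.
- We show that zero thresholds, which define critical condition II of Li et al. (2026), can be satisfied on a fraction of order $1/\log K$ and no more.

## 2 Related Works

**CE, BCE, and thresholds.** The minima of the normalized CE were found by Lu and Steinerberger (2022) and Yaras et al. (2022), and those of BCE by Li et al. (2025, 2026). Li et al. (2024) introduced accuracies based on sample-independent thresholds and showed that they are at most the usual accuracy. These works do not determine how large the gap must be. Uniform features are a natural test case, since they arise as limits of contrastive learning (Wang & Isola, 2020) and of CE with many classes (Lu & Steinerberger, 2022).

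**Coverings by caps.** Our question concerns the part of a sphere covered *exactly once* by $K$ caps. This objective has been studied for lattices in low dimension (Edelsbrunner & Iglesias-Ham, 2018). In high dimension, attention has gone to the *union* of caps of prescribed size (Erdős et al., 1964). Hoehner and Kur (2025) proved that antipodal congruent caps of total measure one cover at most $1-1/e+o(1)$ of the sphere when $\log K=o(\sqrt d)$. Mulgund (2026a, 2026b) obtained sharp comparisons for unions of Gaussian half-spaces with a common threshold. For the exactly covered part, such bounds give about $0.632$ at total measure one, and they become trivial as the total measure grows. We obtain the sharp constant $1/e$ for caps of arbitrary, unequal sizes.

**Probabilistic methods.** A discrete relative of our result is the Poisson-type $1/e$ bound of Fox et al. (2021) for polynomials with nonnegative coefficients in sparse Bernoulli variables. Our proof uses the drift representation of entropy (Föllmer, 1985; Lehec, 2013). It also needs a form of Talagrand's positivity principle (see Panchenko, 2007). The published forms known to us add a perturbation to the random field, which the thresholds would not survive, so we prove the form we use.

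## 3 Preliminaries

Let $K,d\ge2$, and let $\mathbb P$ be the uniform probability on $S^{d-1}$. A classifier consists of unit vectors $w_1,\dots,w_K$, biases $b_1,\dots,b_K$, and a scale factor $\gamma>0$. Its decision scores are $z_j=\gamma w_j^\top h-b_j$. For a sample of class $k$,
$$\mathcal L_{\rm ce}=\log\sum_j e^{z_j-z_k},\qquad \mathcal L_{\rm bce}=\log(1+e^{-z_k})+\sum_{j\neq k}\log(1+e^{z_j}).$$
Put $t_k=b_k/\gamma$. We call $(w_k,t_k)$ a **head**, and say that it **fires** when $w_k^\top h>t_k$. The threshold conditions for class $k$ hold on the **cell**
$$C_k=\{h:\ w_k^\top h>t_k,\ \ w_j^\top h<t_j\ \ \forall j\ne k\}.$$

**Definition.** A joint law of a feature $h$ and a label $Y$ is **balanced** if $Y$ is uniform on $[K]$, and **isotropic** if $h$ is uniform on $S^{d-1}$. Its **threshold accuracy** $\mathcal A_{\rm thr}$ is the probability that $h\in C_Y$.

The label may depend on the feature in any way. The cells are disjoint, so the largest threshold accuracy over balanced isotropic laws is
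$$V(W,t)=\sum_{k=1}^K\min\{\mathbb P(C_k),1/K\}.$$
We write $V_{K,d}=\sup_{W,t}V(W,t)$ and $V^0_{K,d}=\sup_WV(W,0)$.

The corresponding quantity for classification equals $1$. Indeed, take the $w_k$ to be the vertices of a regular polygon, and label each $h$ by its largest score.

## 4 Main Theoretical Results

### 4.1 Learnable Thresholds

**Theorem 1.** *For all $K,d\ge2$, we have $V_{K,d}\ge(1-1/K)^{K-1}>1/e$. Moreover,*
$$V_{K,d}\to 1/e\qquad\text{as }\min\{K,d\}\to\infty .$$
*For $d\ge K-1$, the limit is attained by the simplex equiangular tight frame (ETF) with a common threshold, under a labeling whose classification accuracy is 100%.*

*Proof.* The problem is reduced to Gaussian half-spaces in the tangent spaces of the sphere. See Sec. A.2 in the Appendix. ∎

**Corollary 2.** *As $\min\{K,d\}\to\infty$, the following hold uniformly in $W$, $b$, and $\gamma$.*

1. *Every balanced isotropic law has $\mathbb E\mathcal L_{\rm bce}\ge(1-1/e)\log2-o(1)$.*
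2. *For every balanced law, the total variation distance between the feature distribution and the uniform one is at least $\mathcal A_{\rm thr}-1/e-o(1)$.*

*Proof.* If $h\notin C_Y$, some term of $\mathcal L_{\rm bce}$ is at least $\log 2$, which gives (1). If $h$ has law $\nu$, then
$$\mathcal A_{\rm thr}\le\sum_k\min\{\nu(C_k),1/K\}\le V_{K,d}+\sum_k\big(\nu(C_k)-\mathbb P(C_k)\big)_+ ,$$
which gives (2). ∎

Neither statement has an analogue for classification. With the polygon labeling above and $b=0$, the accuracy is 100% and $\mathbb E\mathcal L_{\rm ce}\to0$ as $\gamma\to\infty$.

The source of the constant $1/e$ is the following inequality.

**Theorem 3.** *Let the feature be standard Gaussian, and suppose $w_j^\top w_k\ge0$ for all $j,k$. Let $q$ be the probability that no head fires, and $a_k$ the probability that only head $k$ fires. For arbitrary thresholds,*
$$\prod_{k=1}^K(q+a_k)\le q^{K-1},\qquad\text{and hence}\qquad K\min_ka_k\le(1-1/K)^{K-1}.$$
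*Both are equalities for orthonormal heads that each fire with probability $1/K$.*

*Proof.* See Sec. A.3 in the Appendix. ∎

For $K=2$ the first inequality is Slepian's. For small $a_k$ it reads approximately $\sum_ka_k\le q\log(1/q)\le1/e$. It fails for general correlations, for example when $K=2$ and $w_2=-w_1$. The main work in Theorem 1 is to show that negative correlations give no advantage in the limit.

### 4.2 Zero Thresholds

**Theorem 4.** *As $K\to\infty$,*
$$\frac{1-o(1)}{\sqrt{8\pi e}\,\log K}\ \le\ V^0_{K,d}\ \le\ \frac{1+o(1)}{2\log K},$$
*where the upper bound is uniform over all $d$, and the lower bound holds for $d\ge K+1$.*

*Proof.* See Sec. A.4 in the Appendix. ∎

These results support three comparisons.

1. **The three conditions occupy different volumes.** The ordering condition, learnable thresholds, and zero thresholds can hold on fractions $1$, $1/e$, and $\Theta(1/\log K)$ of a high-dimensional space. The biases of BCE are thus worth a factor of order $\log K$.
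2. **BCE cannot be made small without changing the feature distribution.** On uniform features, a larger scale factor can drive CE to zero. No scale factor does so for BCE.
3. **Classifier design does not lift the limit.** No arrangement of classifier vectors is asymptotically better than a random one.

## 5 Discussion, Limitation, and Future Work

**Rates.** The proof of Theorem 1 passes to subsequences and gives no explicit rate. The optimal constant in Theorem 4 also remains open.

**Feature properties.** Corollary 2 concerns total variation at the population level. A large total variation distance can come from small displacements of the features, so it does not by itself imply high intra-class compactness. We report no experiments.

**Finite optimality.** It would be interesting to know whether the simplex ETF maximizes $V$ for every $K$ and $d\ge K-1$. Theorem 3 treats only Gaussian features and nonnegative correlations.

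## 6 Conclusions

This paper compares classification and feature learning through the volume on which their defining conditions can hold. Uniform features can be classified perfectly, but in the limit at most $1/e$ of them can satisfy the thresholds of BCE. A threshold accuracy exceeding this level by a fixed amount therefore certifies that the features are not uniform, which no classification accuracy can do.

## Appendix A: Proof of Theorems

### A.1 Basics

We write $a_\pm=\max\{\pm a,0\}$, let $\Phi$ be the standard normal distribution function, and use four known facts.

- **(F1)** Marginals of log-concave functions are log-concave (Prékopa, 1973).
- **(F2)** Let $\mu$ have density proportional to $e^{-|x-y|^2/(2r)-U(x)}$, with $U$ convex and possibly infinite. Then $\mathrm{Cov}_\mu(x)\preceq rI$ (Brascamp & Lieb, 1976). Applied to exponential tilts, this gives $\mathbb E_\mu e^{a^\top(x-\mathbb E_\mu x)}\le e^{r|a|^2/2}$. For smooth $U$ and smooth bounded $\phi$, also $|\mathrm{Cov}_\mu(x,\phi)|\le r\,\mathbb E_\mu|\nabla\phi|$ (Carlen et al., 2013).
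- **(F3)** If $x\sim N(y,rI)$, then $\mathrm{Var}f(x)\le r\,\mathbb E|\nabla f(x)|^2$ (the Gaussian Poincaré inequality).
- **(F4)** Suppose two points $h,y$ of the sphere have a bounded joint density that is a nonincreasing function of their angle. Among sets $T,F$ of given measures, $\mathbb P(h\in T,y\in F)$ is largest for concentric caps (Baernstein & Taylor, 1976).

We also need a smoothed version of the heads. Given finitely many unit vectors $w_k\in\mathbb R^n$, thresholds $t_k$, and $\beta>0$, put
$$Z_k(x)=e^{\beta(w_k^\top x-t_k)},\qquad Z=\sum_kZ_k,\qquad G_x(k)=Z_k(x)/Z(x).$$
Let $(B_s)_{0\le s\le1}$ be standard Brownian motion, and let $x=B_1$. Define
$$q(s,y)=\mathbb E[e^{-Z(x)}\mid B_s=y],\qquad q_k(s,y)=\mathbb E[e^{-(Z-Z_k)(x)}\mid B_s=y].$$
We abbreviate $q(s)=q(s,B_s)$ and $q=q(0)$, and likewise for $q_k$. Let $Q$ and $Q_k$ be the laws with densities $e^{-Z}/q$ and $e^{-(Z-Z_k)}/q_k$ relative to Wiener measure. Finally, put $\sigma_k(s)=\beta\,\mathbb E_Q[Z_k\mid B_s]$.

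### A.2 Proof of Theorem 1

The upper bound is deduced from the following lemma, which is proved afterwards.

**Lemma A.1.** *For all $c,\varepsilon>0$ there is $\kappa_0$ such that the following holds for $\kappa\ge\kappa_0$, in any dimension and for any finite number of heads. Let $x$ be standard Gaussian, $u_k=\kappa(w_k^\top x-t_k)$, and*
$$D_k=\{u_k\ge1,\ \ u_j\le-1\ \ \forall j\neq k\}.$$
*If $0\le\pi_k\le\min\{\mathbb P(D_k),e^{-c\kappa^2}\}$ for all $k$, then $\sum_k\pi_k\le1/e+\varepsilon$.*

*Proof of Theorem 1.* **Lower bounds.** Take independent uniform $w_k$ and caps of measure $1/K$. Then $\mathbb P(C_k)\le1/K$, and its mean is $K^{-1}(1-1/K)^{K-1}$. This gives the first claim.

For the ETF, label each point by its largest score, which is balanced by symmetry. Write $h=x/|x|$ with $x$ standard Gaussian. We can realize $w_k^\top x=\sqrt{K/(K-1)}\,(g_k-\bar g)$, where the $g_k$ are independent standard Gaussians with average $\bar g$. Take $t_k=z/\sqrt d$ with $z=\Phi^{-1}(1-1/K)$. Head $k$ then fires when $g_k$ exceeds a common random level $z+O_P(zK^{-1/2})$. The expected number of $g_k$ within $K^{-1/4}$ of $z$ is $O(zK^{-1/4})$. Hence exactly one head fires with probability $(1-1/K)^{K-1}+o(1)$, and that head has the largest score.

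**Upper bound.** Consider any sequence of classifiers with $K,d\to\infty$. Let $m(\alpha)$ be the measure of a cap of angular radius $\alpha$. Since $m'\propto\sin^{d-2}\alpha$, the function $m$ is log-concave. Define $\theta$ and $\lambda$ by
$$m(\theta)=1/K,\qquad\lambda=(d-1)\cot\theta .$$
A coordinate of $\sqrt d\,h$ is asymptotically normal, so $\sqrt d\cos\theta\to\infty$. Integrating the identity $(\sin^{d-1}\alpha/\cos\alpha)'=(d-1+\tan^2\alpha)\sin^{d-2}\alpha$ gives, for $\alpha<\pi/2$,
$$(d-1)\cot\alpha\le m'(\alpha)/m(\alpha)\le(d-1+\tan^2\alpha)\cot\alpha .$$
We have $\tan^2\theta=o(d)$ and $1/\lambda=o(\sin\theta\cos\theta)$. Thus $\sin\alpha\sim\sin\theta$ and $\cos\alpha\sim\cos\theta$ when $\alpha=\theta+O(1/\lambda)$, and
$$K\,m(\theta+a/\lambda)\to e^a\quad\text{locally uniformly in }a. \tag{1}$$
Fix a small $\delta>0$, and let $\theta_k$ be the radius of the cap on which head $k$ fires.

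*Step 1: removing extreme caps.* Discard the heads with $\theta_k<\theta+(\log\delta)/\lambda$. By (1), they contribute at most $\delta+o(1)$ to $V$. If some $\theta_k>\pi-\theta$, all other cells lie in a set of measure at most $1/K$, so $V\le2/K$. We may therefore assume that every remaining head satisfies
$$\sin\theta_k\ge\tfrac12\sin\theta,\qquad|\cot\theta_k|\le2\cot\theta. \tag{2}$$

*Step 2: creating a margin.* We adapt a monotonicity argument of Chernozhukov et al. (2015). Put $s=\delta/\lambda$ and $\zeta_k=\theta_k-\angle(h,w_k)$. Let $E_k$ be the event that $\zeta_k$ is one of the two largest values, with ties broken by index. Moving $h$ towards $w_k$ raises $\zeta_k$ at least as fast as any $\zeta_j$. Hence $\mathbb P(E_k\mid\angle(h,w_k)=\alpha)$ is nonincreasing in $\alpha$, and
$$\mathbb P(E_k,\ |\zeta_k|\le s)\le\Big(1-\frac{m(\theta_k-s)}{m(\theta_k+s)}\Big)\mathbb P(E_k)\le(2\delta+o(1))\,\mathbb P(E_k).$$
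The last bound is uniform in $k$: by log-concavity the ratio is smallest at the smallest allowed radius, where (1) applies.

Since $\sum_k\mathbb P(E_k)\le2$, there are disjoint sets $T_k\subset\{\zeta_k\ge s,\ \zeta_j\le-s\ \forall j\ne k\}$ with
$$\mathbb P(T_k)\le1/K,\qquad\sum_k\mathbb P(T_k)\ge V-5\delta-o(1). \tag{3}$$

*Step 3: passing to a tangent space.* Fix a large $L$, and put $\tau=\sqrt L/\lambda$, so that $\tau\sqrt d=o(\sin\theta)$. Let $y$ be uniform on the sphere, let $g$ be standard Gaussian in $y^\perp$, and put
$$\rho=\sqrt{1+\tau^2|g|^2},\qquad\rho_0=\sqrt{1+\tau^2(d-1)},\qquad h=(y+\tau g)/\rho .$$
Then $h$ is uniform. We have $|\rho-\rho_0|=O_P(L\sqrt d/\lambda^2)$, whereas $s\tan\theta=\delta(d-1)/\lambda^2$. So the event
$$\mathcal G=\{\tau|g|\le\tfrac12\sin\theta,\ \ |\rho-\rho_0|\le\tfrac18s\tan\theta\}$$
has probability $1-o(1)$.

Put $n_j=\sin\angle(y,w_j)$, which is positive almost surely, and $\alpha_j=\angle(h,w_j)$. Define $X_j$ by
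$$\tau n_jX_j=w_j^\top(y+\tau g)-\rho_0\cos\theta_j=\rho(\cos\alpha_j-\cos\theta_j)+(\rho-\rho_0)\cos\theta_j .$$
Given $y$, this has the form $X_j=\tilde w_j^\top g-\tilde t_j$ with $|\tilde w_j|=1$.

Suppose that $\mathcal G$ holds and $|\zeta_j|\ge s$. Put $l_j=\max\{\sin\alpha_j,\sin\theta_j\}$. By (2) and $s=o(\sin\theta)$,
$$|\cos\alpha_j-\cos\theta_j|\ge s(l_j-s)\ge\tfrac12sl_j,\qquad|(\rho-\rho_0)\cos\theta_j|\le\tfrac14sl_j,$$
and $n_j\le\sin\alpha_j+\tau|g|\le2l_j$. Thus $X_j$ has the sign of $\zeta_j$, and $|X_j|\ge s/(8\tau)=1/\kappa$, where $\kappa=8\sqrt L/\delta$.

Conditionally on $y$, Lemma A.1 now applies with $c=\delta^2/256$, for which $c\kappa^2=L/4$, and with
$$\pi_k=\mathbb P(h\in T_k,\ \mathcal G\mid y)\,\mathbf 1\{y\notin F_k\},\qquad F_k=\{y:\mathbb P(h\in T_k\mid y)>e^{-L/4}\}.$$
For $L$ large in terms of $\delta$, averaging over $y$ gives
$$\sum_k\mathbb P(h\in T_k,\ y\notin F_k)\le1/e+\delta+o(1). \tag{4}$$

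*Step 4: the sets $F_k$ are negligible.* Markov's inequality gives $\mathbb P(F_k)\le e^{L/4}/K$. At angle $\alpha<\pi/2$, the joint density of $(h,y)$ is proportional to $\cos^{-d}\alpha\,\exp(-\tan^2\alpha/(2\tau^2))$, and it vanishes at larger angles. It is nonincreasing once $\tau^2d\le1$. By (F4), we may replace $T_k$ and $F_k$ by caps $T$ and $F$ with a common center $w$ and measures $1/K$ and $e^{L/4}/K$.

Put $\xi(v)=\lambda(w^\top v-\cos\theta)/\sin\theta$. By (1), $F=\{\xi\ge-L/4+o(1)\}$, and given $h\in T$, the variable $\xi(h)$ converges in law to a standard exponential $\mathsf E$. The pair $(h,y)$ is exchangeable, so we may write $y=(h+\tau g')/\rho'$, with $g'$ standard Gaussian in $h^\perp$ and $\rho'=\sqrt{1+\tau^2|g'|^2}$. Given $h\in T$,
$$\xi(y)-\xi(h)=\frac\lambda{\sin\theta}\Big[\Big(\frac1{\rho'}-1\Big)w^\top h+\frac{\tau\,w^\top g'}{\rho'}\Big]$$
converges in law to $-L/2+\sqrt L\,\mathsf N$, with $\mathsf N$ standard normal and independent of $\mathsf E$. Hence, for large $L$,
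$$\sum_k\mathbb P(h\in T_k,\ y\in F_k)\le\mathbb P(\mathsf E+\sqrt L\,\mathsf N\ge L/4)+o(1)\le\delta+o(1).$$
With (3) and (4), this gives $\limsup V\le1/e+7\delta$. Let $\delta\to0$. ∎

*Proof of Lemma A.1.* The proof uses Lemmas A.2–A.4 below. Fix $\delta\in(0,1/10)$, and let $\kappa$ be large in terms of $c$ and $\delta$. We may assume that $\Pi=\sum_k\pi_k\ge1/e$. We may also discard all heads with $\pi_k=0$. The $D_k$ are disjoint, so $\Pi\le1$.

*Step 1: selecting regular heads.* Set aside some heads whose $\pi_k$ sum to a value in $[\delta,2\delta]$. On the union $D$ of their sets $D_k$, every other head has $u_j\le-1$, and $\mathbb P(D)\ge\delta$. Among subsets $S$ of the other heads, choose one maximizing
$$\mathbb P(u_j\le0\ \forall j\in S)+\delta^{-1}\sum_{k\in S}\pi_k .$$
Comparison with the largest subset gives $\sum_{k\in S}\pi_k\ge\Pi-3\delta$. For $k\in S$, put
$$\Gamma_k(a,b)=\mathbb P(u_k\ge a,\ \ u_j\le b\ \ \forall j\in S\setminus\{k\}).$$
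Comparison with $S\setminus\{k\}$ gives $\Gamma_k(0,0)\le\pi_k/\delta$. Also $\Gamma_k(1,-1)\ge\pi_k$, and $\Gamma_k$ is log-concave by (F1). Therefore
$$\Gamma_k(-a,a)\le\pi_k\,\delta^{-1-a}\qquad(a\ge0). \tag{5}$$

We next bound the overshoot of a head that fires. Condition on $\{u_j\le0\ \forall j\in S\setminus\{k\}\}$, an event of probability at least $\delta$. Let $\bar F$ be the conditional tail function of $u_k$, and put $p=\bar F(0)\le e^{-c\kappa^2}/\delta^2$. By (F2), the conditional mean of $u_k$ is at least $-\kappa\sqrt{2\log(1/p)}$, and its variance is at most $\kappa^2$. Cantelli's inequality gives $\bar F(-A)\ge1/2$ for $A=\kappa(1+\sqrt{2\log(1/p)})$. By log-concavity, for $R>0$ and large $\kappa$,
$$\bar F(R)\le p\,(2p)^{R/A}\le p\,e^{-R\sqrt c/2}.$$
Take $R=4\log(1/\delta)/\sqrt c$. Then $\Gamma_k(R,0)\le\delta\pi_k$, so $D_k'=D_k\cap\{u_k\le R\}$ has probability at least $(1-\delta)\pi_k$.

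*Step 2: smoothing.* Apply the notation of Sec. A.1 to the heads in $S$, with $\beta=M\kappa$, so that $Z_k=e^{Mu_k}$. Put $N=\sum_{j\in S}Z_j\mathbf 1\{u_j\le-1\}$. By (5),
$$\mathbb E\big[N;\ \max_{j\in S}u_j\le R\big]\le\sum_{i\ge1}e^{-Mi}\sum_{j\in S}\Gamma_j(-i-1,R)\le\sum_{i\ge1}e^{-Mi}\delta^{-2-i-R}.$$
Choose $M=M(c,\delta)$ so that this is at most $\delta/2$ and $\exp(-e^M)\le\delta$.

On $D$ we have $Z=N$, so $q\ge\delta/2$. On $D_k'$ we have $Z-Z_k=N$, so
$$q_k-q=\mathbb E[(1-e^{-Z_k})e^{-(Z-Z_k)}]\ge(1-2\delta)\pi_k-\mathbb E[N;D_k'].$$
The numbers $\pi_k'=\min\{\pi_k,q_k-q\}$ therefore satisfy $\sum_{k\in S}\pi_k'\ge\Pi-6\delta$.

*Step 3: the entropy inequality.* Put $r=4\log(1/\delta)/(c\kappa^2)$ and $p_k=1-q/q_k$. Lemma A.3 gives
$$\mathbb E_Q\log\frac{q_k(1-r)}{q(1-r)}\ge\frac{p_k}{1-p_k}\big(1-p_k^{r/2}\big)\ge(1-\delta)\frac{\pi_k'}q .$$
To check the second inequality, note that $p_k/(1-p_k)=(q_k-q)/q$. If $p_k\le e^{-c\kappa^2/2}$, then $p_k^{r/2}\le\delta$. Otherwise, Bernoulli's inequality bounds the middle expression below by $rp_k/2$, which exceeds $2e^{-c\kappa^2}/\delta\ge\pi_k'/q$ for large $\kappa$.

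Summing over $k$ and applying Lemma A.2, we obtain
$$(1-\delta)(\Pi-6\delta)\le q\log\frac1q+\frac q2\int_{1-r}^1\mathbb E_QH_s\,ds,\qquad H_s=\sum_{j,k}(w_j^\top w_k)_-\,\sigma_j(s)\sigma_k(s). \tag{6}$$

*Step 4: negative correlations.* The number $\Lambda=\beta^2r$ depends only on $c$ and $\delta$. Let $s\ge1-r$, $y=B_s$, and $\bar w(y)=\sum_jG_y(j)w_j$. Jensen's inequality gives $G_x(k)\le G_y(k)\,e^{\beta(w_k-\bar w(y))^\top(x-y)}$. Since $Ze^{-Z}\le1$,
$$q(s)\sigma_k(s)=\beta\,\mathbb E[G_x(k)Ze^{-Z}\mid y]\le\beta e^{2\Lambda}G_y(k).$$
For any $\eta>0$, with $\Delta$ as in Lemma A.4, it follows that
$$q\,\mathbb E_Q[H_s;\ q(s)\ge\eta]\le\beta^2e^{4\Lambda}\Delta(\beta\sqrt s)/\eta .$$
On the other hand, $H_s\le\beta^2\mathbb E_Q[Z^2\mid y]$, $\mathbb E_QZ^4\le5/q$, and $Q(q(s)<\eta)\le\eta/q$. By the Cauchy–Schwarz inequality,
$$q\,\mathbb E_Q[H_s;\ q(s)<\eta]\le\beta^2\sqrt{5\eta}.$$
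The last term of (6) is thus at most $\Lambda\big(e^{4\Lambda}\eta^{-1}\sup_{\beta'\ge\beta/2}\Delta(\beta')+\sqrt{5\eta}\big)$. Choosing $\eta$ small and then $\kappa$ large makes this at most $\delta$. Since $q\log(1/q)\le1/e$, we conclude that $(1-\delta)(\Pi-6\delta)\le1/e+\delta$. Take $\delta$ small in terms of $\varepsilon$. ∎

**Lemma A.2.** *In the notation of Sec. A.1, with $H_s$ as in (6), for $0\le s_0<1$,*
$$\sum_k\mathbb E_Q\log\frac{q_k(s_0)}{q(s_0)}\le\log\frac1q+\frac12\int_{s_0}^1\mathbb E_QH_s\,ds .$$

*Proof.* Put $v=\nabla\log q(s,y)=-\sum_k\sigma_kw_k$ and $v_k=\nabla\log q_k(s,y)$. Let $\mu$ have density proportional to $\exp\big(-\frac{|x-y|^2}{2(1-s)}-(Z-Z_k)(x)\big)$, and put $\phi=e^{-Z_k}$. Then $q(s,y)/q_k(s,y)=\mathbb E_\mu\phi$. The function $Z-Z_k$ is convex, so (F2) gives
$$|v-v_k|=\frac{|\mathrm{Cov}_\mu(x,\phi)|}{(1-s)\,\mathbb E_\mu\phi}\le\frac{\mathbb E_\mu|\nabla\phi|}{\mathbb E_\mu\phi}=\sigma_k .$$
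Consider the process
$$\Psi_s=\log q(s)+\sum_k\log\frac{q_k(s)}{q(s)},\qquad\text{for which}\quad\Psi_1=-Z+\sum_kZ_k=0 .$$
The functions $q$ and $q_k$ solve the backward heat equation, and $B$ has drift $v$ under $Q$. By Itô's formula, the drift of $\Psi$ under $Q$ is
$$\frac12\Big(|v|^2-\sum_k|v-v_k|^2\Big)\ge\frac12\sum_{j\ne k}w_j^\top w_k\,\sigma_j\sigma_k\ge-\frac12H_s .$$
The stochastic integrals are martingales, because $\mathbb E_Q(\sum_k\sigma_k)^2\le\beta^2\mathbb E_QZ^2<\infty$. Hence $\mathbb E_Q\Psi_{s_0}\le\frac12\int_{s_0}^1\mathbb E_QH_s\,ds$. Finally, Jensen's inequality gives $\mathbb E_Q\log q(s_0)=q^{-1}\mathbb E[q(s_0)\log q(s_0)]\ge\log q$. ∎

**Lemma A.3.** *With $p_k=1-q/q_k$ and $0<r\le1$,*
$$\mathbb E_Q\log\frac{q_k(1-r)}{q(1-r)}\ge\frac{p_k}{1-p_k}\big(1-p_k^{r/2}\big).$$

*Proof.* We use a martingale argument for hypercontractivity, in the spirit of Neveu (1976). The process $p(s)=1-q(s)/q_k(s)$ is a $Q_k$-martingale. With $\mu$ and $\phi$ as in the previous proof, $p=\mathbb E_\mu(1-\phi)$ and $\nabla p=p\,\omega/(1-s)$, where $\omega$ is the mean of $(1-\phi)\mu/p$ minus the mean of $\mu$. Jensen's inequality and (F2) give $p\,e^{a^\top\omega}\le e^{(1-s)|a|^2/2}$ for all $a$. Optimizing over $a$ gives
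$$|\nabla p|^2\le\frac{2p^2\log(1/p)}{1-s}.$$
Put $n(s)=\big(1-\frac r{2(1-s)}\big)^{-1}$. Then $n'=n(n-1)/(1-s)$, $n(0)\ge1+r/2$, and $n(1-r)=2$. Under $Q_k$, the bounded process $p(s)^{n(s)}$ has drift
$$p^n\Big(-n'\log\frac1p+\frac{n(n-1)}2\,\frac{|\nabla p|^2}{p^2}\Big)\le0 .$$
Hence $\mathbb E_{Q_k}p(1-r)^2\le p_k^{1+r/2}$.

Up to time $s$, the density of $Q$ relative to $Q_k$ is $(1-p(s))/(1-p_k)$. The claim follows from $-(1-p)\log(1-p)\ge p-p^2$. ∎

**Lemma A.4** (positivity). *Let $\Delta(\beta)$ be the supremum, over all dimensions and all finite families of heads, of*
$$\mathbb E\sum_{j,k}G_x(j)G_x(k)\,(w_j^\top w_k)_- .$$
*Then $\Delta(\beta)\to0$ as $\beta\to\infty$.*

*Proof.* Take any sequence of families with $\beta\to\infty$. Given $B$, draw $J$ and $J'$ independently from $G_x$. It suffices to show that $\mathbb E(w_J^\top w_{J'})_-\to0$ along a subsequence.

*Step 1: a scale with nearly constant drift.* For $0\le\ell\le\beta^2$, put $y_\ell=B_{1-\ell/\beta^2}$. With $\bar w(x)=\sum_jG_x(j)w_j$, define
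$$m_\ell=\mathbb E[w_J\mid y_\ell],\qquad\nu_\ell=\mathbb E[w_J-\bar w(x)\mid y_\ell,J],$$
$$\mu_\ell=\mathbb E[w_J+w_{J'}-2\bar w(x)\mid y_\ell,J,J'].$$
By the Markov property, these are bounded martingales as $\ell$ decreases, so their second moments are monotone in $\ell$. Pass to a subsequence along which the second moments converge for every integer $\ell$. By orthogonality of increments, there are numbers $\epsilon_\ell\to0$ such that, for all integers $L\ge\ell$, each of
$$\|m_\ell-m_L\|,\qquad\|\nu_\ell-\nu_L\|,\qquad\|\mu_\ell-\mu_L\|$$
has limit superior at most $\epsilon_\ell$. Here $\|\cdot\|$ is the $L^2$ norm.

Below, $o(\cdot)$ refers to $\beta\to\infty$ followed by $L\to\infty$. Put $y=y_L$, $a=L/\beta$, and $r=L/\beta^2$. Since $\nabla\log G_x(j)=\beta(w_j-\bar w(x))$, Doob's transform shows that $B$ has drift $\beta\nu_\ell$ given $J$, and drift $\beta\mu_\ell$ given $(J,J')$, at time $1-\ell/\beta^2$. Therefore
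$$x=y+a\nu_L+\sqrt r\,g_1+R_1=y+a\mu_L+\sqrt r\,g_2+R_2, \tag{7}$$
where $g_1$ and $g_2$ are standard Gaussian and independent of $(y,J)$ and $(y,J,J')$, respectively. The remainder is $R_2=\beta^{-1}\int_0^L(\mu_\ell-\mu_L)\,d\ell$, and similarly for $R_1$. Splitting the integral at any fixed integer $\ell$ gives $\limsup_\beta\mathbb E|R_i|/a\le8\ell/L+\epsilon_\ell$. Thus $\mathbb E|R_i|=o(a)$.

For functions $\psi(y,J)$, define
$$P\psi(y,J)=\mathbb E[\psi(y,J')\mid y,J].$$
This operator is a self-adjoint positive contraction on $L^2$, and $\langle\psi,(1-P)\psi\rangle=\mathbb E\,\mathrm{Var}_{G_x}\psi$, with variances summed over coordinates. Writing $w$ for the function $w_J$, we have $\nu_L=w-Pw=\mathbb E[\mu_L\mid y,J]$.

*Step 2: positivity against $w-P^Iw$.* Put $F=\beta^{-1}\log Z$ and $f=(F-\mathbb E[F(x)\mid y])_+$. Given $y$, both are convex and 1-Lipschitz. By (F3),
$$\mathbb E\big|F(x)-\mathbb E[F(x)\mid y]\big|\le\sqrt r=o(a). \tag{8}$$
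Define $T(\psi)=\mathbb Ef(x-a\psi(y,J))$. The pair $(y,y+\sqrt rg_1)$ has the law of $(y,x)$, so (7) and (8) give $T(\nu_L)=o(a)$.

Now exchange $J$ and $J'$, use the second form of (7), apply Jensen's inequality given $(y,J,g_2)$, and use the first form of (7):
$$\begin{aligned}T(\psi)&\ge\mathbb Ef\big(y+a\mu_L-a\psi(y,J')+\sqrt rg_2\big)-o(a)\\&\ge\mathbb Ef\big(y+a\nu_L-aP\psi(y,J)+\sqrt rg_2\big)-o(a)\ \ge\ T(P\psi)-o(a).\end{aligned}$$
Thus $T(P^i\nu_L)=o(a)$ for every fixed $i$. Fix $I\ge1$, and put $u=w-P^Iw=\sum_{i<I}P^i\nu_L$. By convexity, $T(u/I)=o(a)$. Together with (8), this gives
$$\mathbb E\Big[\log\sum_jG_x(j)\,e^{-(L/I)w_j^\top u}\Big]_+=\beta\,\mathbb E\big[F(x-au/I)-F(x)\big]_+=o(L).$$
Fix $\delta>0$. If $G_x\{j:w_j^\top u\le-\delta\}\ge\delta$, the logarithm is at least $L\delta/I+\log\delta$, so this event has probability $o(1)$. Hence $\mathbb P(w_{J'}^\top u\le-\delta)\le\delta+o(1)$. Since $|u|\le2$ and $\delta$ is arbitrary,
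$$\mathbb E(w_{J'}^\top u)_-=o(1). \tag{9}$$

*Step 3: the remainder.* For scalar $\psi$, the gradient in $x$ of $\sum_jG_x(j)\psi(y,j)$ is $\beta\,\mathrm{Cov}_{G_x}(\psi,w)$. Its squared norm is at most $\beta^2\mathrm{Var}_{G_x}\psi$. Applying (F3) to each coordinate gives, for $\ell\le L$,
$$\|\psi-\mathbb E[\psi\mid y,y_\ell]\|^2\le(1+\ell)\,\langle\psi,(1-P)\psi\rangle. \tag{10}$$
We use (10) twice, with a fixed integer $\ell$.

First put $w^\circ=w-m_L$ and $\psi=P^{2I}w^\circ$. Both have $L^2$ norm at most $1$, and the spectral theorem gives $\langle\psi,(1-P)\psi\rangle\le1/(4I)$. Also $Pm_L=m_L$ and $\mathbb E[w^\circ\mid y,y_\ell]=m_\ell-m_L$. Splitting $\psi$ into its conditional expectation and the rest gives
$$\|P^Iw-m_L\|^2=\langle\psi,w^\circ\rangle\le\sqrt{(1+\ell)/(4I)}+\epsilon_\ell+o(1). \tag{11}$$

Next take $\psi=w^\top m_L$. Gaussian integration by parts gives
$$\langle\psi,(1-P)\psi\rangle=\frac1\beta\,\mathbb E[m_L^\top\nabla^2F(x)\,m_L]=\frac1{\beta r}\,\mathbb E\big[m_L^\top(x-y)\;m_L^\top\nabla F(x)\big]\le\frac1{\sqrt L}.$$
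Since $\mathbb E[\psi\mid y,y_\ell]=m_\ell^\top m_L$, inequality (10) yields
$$\big\|w_J^\top m_L-|m_L|^2\big\|\le\epsilon_\ell+o(1). \tag{12}$$
The same bound holds with $J'$ in place of $J$.

Finally, write
$$w_{J'}^\top w_J=w_{J'}^\top u+w_{J'}^\top(P^Iw-m_L)+w_{J'}^\top m_L .$$
By (9), (11), and (12),
$$\limsup\mathbb E(w_J^\top w_{J'})_-\le\Big(\sqrt{(1+\ell)/(4I)}+\epsilon_\ell\Big)^{1/2}+\epsilon_\ell .$$
Let $I\to\infty$ and then $\ell\to\infty$. ∎

### A.3 Proof of Theorem 3

Here $H_s=0$. Lemma A.2 with $s_0=0$ therefore gives $\prod_kq_k\le q^{K-1}$ for the smoothed quantities. As $\beta\to\infty$, $e^{-Z_k}\to\mathbf 1\{w_k^\top x<t_k\}$ almost surely, and dominated convergence proves the first inequality. It implies
$$\min_ka_k\le q^{1-1/K}-q\le\max_{0\le u\le1}u^{K-1}(1-u)=\frac1K\Big(1-\frac1K\Big)^{K-1}.$$
Orthonormal heads fire independently, which gives the stated equalities. ∎

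### A.4 Proof of Theorem 4

With zero thresholds the cells are cones, so we may replace $h$ by a standard Gaussian vector $x$.

**Upper bound.** Put $v_k=\min\{\mathbb P(C_k),1/K\}$ and $\eta=(\log K)^{-2}$. We may assume that $K$ is large and $V\ge3\eta$. Discard the heads with $v_k=0$, which removes any repeated vectors. Discard also some heads whose $v_k$ sum to a value in $[\eta,2\eta]$. Let $S$ be the remaining set, and put
$$A=\{w_j^\top x\le0\ \forall j\in S\},\qquad q=\mathbb P(A)\ge\eta,\qquad m=\mathbb E[x\mid A].$$
For a unit vector $n$, we have $\mathbb E[n^\top x;A]\le\sqrt{q\,\mathbb E(n^\top x)_+^2}=\sqrt{q/2}$. Hence $q|m|^2\le1/2$.

For $k\in S$, the function
$$\bar F_k(z)=\mathbb P(w_k^\top x\ge z,\ \ w_j^\top x\le0\ \ \forall j\in S\setminus\{k\})$$
is log-concave by (F1). Put $a_k=\bar F_k(0)\ge v_k$ and $s_k=-\bar F_k'(0)$. The number $s_k$ is the Gaussian area of the $k$-th facet of $A$, and it is positive because $q,a_k>0$. The divergence theorem gives $qm=-\sum_ks_kw_k$.

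Log-concavity gives $\bar F_k(-z)\le a_ke^{zs_k/a_k}$. Consequently,
$$-s_kw_k^\top m=\frac{s_k}q\int_0^\infty\big(q+a_k-\bar F_k(-z)\big)\,dz\ge\frac{s_k}q\int_0^\infty\big(q+a_k-a_ke^{zs_k/a_k}\big)_+dz .$$
The right side equals $\int_0^1a_k\log(1+uq/a_k)\,du$, which increases with $a_k$. Since $a_k\ge v_k$ and $v_k\le1/K$, it is at least $v_k(\log(qK)-1)$. Summing over $S$ gives
$$\tfrac12\ge q|m|^2\ge(V-2\eta)(\log K-2\log\log K-1),$$
which is the upper bound.

**Lower bound.** Put $\tau=\sqrt{2\log K}$, and take $w_k$ proportional to $e_k-\tau e_0$, where $e_0,\dots,e_K$ are orthonormal. By symmetry, every cell has measure at most $1/K$. Let $M_1\ge M_2$ be the two largest of $x_1,\dots,x_K$. Exactly one head fires when $M_2<\tau x_0<M_1$, so
$$V=\mathbb E\big[\Phi(M_1/\tau)-\Phi(M_2/\tau)\big].$$
Classical extreme value theory gives $M_i/\tau\to1$ in probability, and shows that $\tau(M_1-M_2)$ converges in law to a standard exponential. By Fatou's lemma, $\liminf\tau^2V\ge\Phi'(1)=1/\sqrt{2\pi e}$. ∎
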